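\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\def\t{\top}
\allowdisplaybreaks

\begin{document}

\title{The price of a nonlinear link in doubly robust imputation of a completely missing binary covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A biobank that lacks a covariate can impute it once from a source study and give the completed file to all of its users. We determine when such a file can be doubly robust for generalized linear regression. We assume a binary missing covariate, a bounded outcome, sub-population shift with strong overlap, and $d$ observed covariates whose target density is within constant factors of the standard Gaussian density. Each user fits a working regression adjusted for a linear score that the imputer does not know. With $n$ source observations and at least of order $n$ target observations, a doubly robust estimating equation built for one score has risk $O(n^{-1/2})$ for every $d$. For one imputation serving all scores, the minimax risk depends on the inverse link, assumed smooth and increasing with derivatives of at most exponential growth. For a polynomial of degree $r$, the risk is of order $n^{-1/2}$ when $d^r\le cn$ and jumps to order $\min\{1,(d/n)^{1/2}\}$ when $d^r\ge Cn$. For every other link, it has the latter order as soon as $d$ grows like a power of $n$. Hence, when $d$ is a small multiple of $n$, one file is root-$n$ consistent for all of these linear regressions, while no imputed file is uniformly consistent for the logistic ones. The root-$n$ rate is lost when $\log d$ is of order $(\log n)^{1/3}$ for the logit link, $(\log n)^{1/2}$ for the probit link, and $(\log n\log\log n)^{1/2}$ for the log link. The lower bounds hold for fractional imputation and with a known density ratio.
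\end{abstract}

\section{Introduction}

Large cohorts are assembled before their uses are known, so a covariate that matters for a later study is often absent for every participant. If a related source study has measured it, the custodian of the cohort has two options. Each analyst can be left to combine the two samples for the regression at hand. Alternatively, the missing column can be filled in once, so that everyone runs ordinary software on the completed file. This division of labor is the classical case for imputation \citep{rubin}, and it spares the analysts from needing access to the source data.

The first option is well understood. Under sub-population shift, \citet{zw} construct a doubly robust estimator for linear regression, using augmented weighting in the manner of \citet{rrz}. \citet{zd} treat generalized linear regression with an estimator called DRTL-CMC. Their starting point is that, under a nonlinear link, imputing the covariate or a few of its moments is no longer adequate, so the nuisance functionals must depend on the regression parameter. That argument concerns the substitution of conditional moments into the score. It does not exclude a better completed file, and the missing values themselves would form one. The underlying question is therefore open. Can a file computed from the data be doubly robust for all the regressions that its users may fit, and does the link function matter?

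Several lines of work give positive answers for restricted purposes. Balanced imputation reproduces prescribed totals \citep{dt,cdh}. \citet{hd} show that sieve imputation is doubly robust and efficient for the average treatment effect. \citet{cho} debias one distribution estimate for many parameters, under Donsker and remainder conditions, and \citet{lf} debias generative models. \citet{kim} obtain one predictor for many target populations by controlling its error uniformly over a class of test functions. On the negative side, \citet{br} limit the functionals into which a rate-optimal nonparametric estimator can be plugged, and \citet{bkw} bound the gain from black-box debiasing of a single functional. \citet{rc} study the cost of entrywise missingness in logistic regression, a different observation scheme. None of these works gives the minimax cost of using one file in place of a separate estimator for each regression.

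We find this cost for a binary missing covariate, a bounded outcome, strong overlap, and $d$ observed covariates $Z$ with a nearly Gaussian target density. The analysts adjust for linear scores $a^\t Z$, such as polygenic scores, and $n$ is the source sample size. Section~\ref{sec:method} lists the conditions. Our main contributions are as follows:
\begin{itemize}
\item We obtain the minimax rate of doubly robust imputation. For an inverse link that is a polynomial of degree $r$, the rate jumps from $n^{-1/2}$ to $\min\{1,(d/n)^{1/2}\}$ at $d^r\asymp n$. For every other regular link, the slow rate holds whenever $d\ge n^\alpha$ for a fixed $\alpha>0$. DRTL-CMC has rate $n^{-1/2}$ throughout.
\item We show that double robustness fails at first order in the slow regime. If the conditional-covariate model has an error of size between $n^{-1/2}$ and $\min\{1,(d/n)^{1/2}\}$, no imputation removes more than a constant factor of it, even with a known density ratio. For nonlinear links, the slow rate persists when the file also contains the source rows with bounded nonnegative weights.
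\item We construct imputations that attain the rates, and we locate the loss of the root-$n$ rate for the standard links (Table~\ref{tab}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Largest dimension in which one imputation is doubly robust at the root-$n$ rate, under (A1)--(A4).}\label{tab}
\begin{tabular}{ll}
\toprule
Inverse link & Threshold\\
\midrule
Identity & $d\asymp n$\\
Polynomial of degree $r$ & $d\asymp n^{1/r}$\\
Exponential & $\log d\asymp(\log n\log\log n)^{1/2}$\\
Normal distribution function & $\log d\asymp(\log n)^{1/2}$\\
Logistic function & $\log d\asymp(\log n)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds use the second-moment method \citep{is} with hidden directions, as in \citet{dks}. The comparison of $d^r$ with $n$ recalls the polynomial barrier for kernel methods \citep{gmmm}, although here it binds every imputation rule. The upper bounds borrow the small-ball method \citep{men}, the rounding step of balanced sampling \citep{dt}, and chaining with robustly estimated increments \citep{bm}.

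\section{Methodology}\label{sec:method}

\subsection{Problem Statement and Identification Assumption}

Let $X\in\{-1,1\}$ and $V=(Y,Z)$, where $Z\in\R^d$ and $d\ge2$. The source data are $n$ i.i.d.\ copies of $(V,X)$. The target data are $N$ independent copies of $V$. We write $\E_1,\E_0$ for the source and target expectations, and $\Pn_1,\Pn_0$ for the sample averages. As in \citet{zw} and \citet{zd}, we assume \emph{sub-population shift}: the function $\mu(V)=\E(X\mid V)$ is the same in both populations. Let $w$ be the density ratio of $V$, target over source.

The inverse link $g$ is \emph{regular}: it is infinitely differentiable, $g'>0$, and $|g^{(j)}(u)|\le C_je^{C_j|u|}$ for every $j\ge0$. This covers the identity, logit, probit, complementary log-log and log links. The outcome lies in a fixed bounded set $\cY$ that contains two points $y_-<g(0)<y_+$.

An analysis is indexed by a unit vector $a\in\R^d$. Put $U_a=a^\t Z$, $W=(X,1,U_a)^\t$ and $\beta=(\beta_x,\beta_c,\beta_z)^\t$. The parameter of interest is the working coefficient $\beta_a$ that solves
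\begin{equation}\label{eq:target}
\Psi_a(\beta):=\E_0\big[W\{Y-g(W^\t\beta)\}\big]=0.
\end{equation}
The regression model need not be correct. Because $X$ is binary, the score equals $\varphi_{a,\beta}(V)+Xf_{a,\beta}(V)$ for a function $\varphi_{a,\beta}$ of $V$ alone and
\begin{equation}\label{eq:f}
f_{a,\beta}=(Y-g_+,\,-g_-,\,-U_ag_-)^\t,\qquad
g_\pm=\tfrac12\{g(\beta_c+\beta_zU_a+\beta_x)\pm g(\beta_c+\beta_zU_a-\beta_x)\}.
\end{equation}

Every procedure receives two nonrandom working functions, $\omega$ for $w$ and $m$ for $\mu$. Fix a constant $B\ge2$, large enough in terms of $g$ and $\cY$, and suppose $N\ge n/B$. Let $\cP$ consist of all laws and working functions that satisfy the following conditions.
\begin{enumerate}
\item[(A1)] The target law of $Z$ has a density $\pi$ with respect to $\gamma=N(0,I_d)$, and $1/B\le\pi\le B$. Also, $\E_0\Var_0(Y\mid Z)\ge1/B$.
\item[(A2)] $1/B\le w\le B$, $\ 0\le\omega\le B$, $\ |\mu|\le1-1/B$ and $|m|\le1$.
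\item[(A3)] For every unit vector $a$, Eq~\eqref{eq:target} has a solution with $|\beta_a|\le B$.
\item[(A4)] Either $\omega=w$ or $m=\mu$.
\end{enumerate}
No smoothness is imposed on $w$ or $\mu$. The symbol $|\cdot|$ denotes the Euclidean norm. Positive constants $c,C$ depend only on $g$, $\cY$, $B$, and on the fixed numbers $\alpha,K$ where these occur.

\subsection{Two Transfer-Learning Strategies}

The first strategy is specific to the analysis. For a function $h$ of $V$, let
\[
\widehat\theta(h)=\Pn_0(mh)+\Pn_1\{\omega(X-m)h\}.
\]
Under (A4), this is unbiased for $\E_0(Xh)$. The DRTL-CMC estimating function is
\[
\widehat\Psi_a(\beta)=\Pn_0\varphi_{a,\beta}+\widehat\theta(f_{a,\beta}),
\]
and we let $\widehat\beta_a$ minimize its norm over $|\beta|\le B$.

The second strategy is common to all analyses. An \emph{imputation} is a vector $\nu\in[-1,1]^N$ computed from both samples, from $(\omega,m)$, and possibly from external randomness. Target row $i$ receives the value $x\in\{-1,1\}$ with weight $(1+x\nu_i)/2$. This includes fractional imputation and stacked multiple imputations. The imputation is \emph{single} if every $\nu_i$ equals $\pm1$. The analyst fits the regression to the completed file, obtaining a root $\widetilde\beta_a$ of
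\[
\widetilde\Psi_a(\beta)=\Pn_0\varphi_{a,\beta}+\Pn_0(\nu f_{a,\beta}).
\]
The two estimating functions differ by a calibration error:
\begin{equation}\label{eq:Delta}
\widetilde\Psi_a(\beta)-\widehat\Psi_a(\beta)=\Delta_\nu(f_{a,\beta}),\qquad
\Delta_\nu(h):=\Pn_0(\nu h)-\widehat\theta(h).
\end{equation}

\subsection{Doubly Robust Imputation}

The loss is $\ell_a=\min\{|\widetilde\beta_a-\beta_a|,1\}$, with $\ell_a=1$ if there is no root. The \emph{risk} of an imputation is $\sup_{\cP}\sup_{|a|=1}\E\ell_a$. Let $\cR_g(n,d)$ be its infimum over all imputations. We suppress $N$, since all bounds are uniform in $N\ge n/B$.

The supremum over $a$ is outside the expectation. Each analyst only needs his or her own estimate to be accurate, and the analysis is chosen without looking at the data. Thus the criterion does not ask for uniform convergence over analyses.

\section{Construction of the Imputations}\label{sec:construct}

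\subsection{Exact Calibration for Polynomial Links}\label{sec:lp}

Let $\cU_r$ be spanned by $Y$ and the polynomials in $Z$ of degree at most $r$. Take a vertex $\nu$ of the polytope
\begin{equation}\label{eq:lp}
\{\nu\in[-1,1]^N:\ \Delta_\nu(u)=0\text{ for all }u\in\cU_r\},
\end{equation}
or take $\nu_i=m(V_i)$ if the polytope is empty. Then draw independent $\widetilde X_i\in\{-1,1\}$ with means $\nu_i$. This requires one linear program.

\subsection{An Imputation That Does Not Use the Link}\label{sec:free}

Let $H_j$ be the Hermite polynomials that are orthonormal under $N(0,1)$. Put
\begin{equation}\label{eq:k}
k=\Big\lfloor\frac{\log n}{10\log(9d+9)}\Big\rfloor,
\end{equation}
and let the vector $e(z)$ be an $L^2(\gamma)$-orthonormal basis of the polynomials of degree at most $k$. These will be calibrated tightly, and higher degrees loosely.

For $l\ge0$, let $\mathcal N_l$ be a $2^{-l}$-net of the unit sphere with at most $(3\cdot2^l)^d$ points. For $j>k$, let $\mathcal H_{j0}=\{H_j(a^\t z):a\in\mathcal N_0\}$, and for $l\ge1$ let
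\[
\mathcal H_{jl}=\{H_j(a^\t z)-H_j(a'^\t z):\ a\in\mathcal N_l,\ a'\in\mathcal N_{l-1},\ |a-a'|\le3\cdot2^{-l}\}.
\]
Set $\sigma_{jl}=3\sqrt j\,2^{-l}$ and $\epsilon_{jl}=\{dj(l+1)/n\}^{1/2}$. For $h\in\mathcal H_{jl}$, let $\bar h$ be $h$ clipped at $\pm\sigma_{jl}/\epsilon_{jl}$. Choose $\nu\in[-1,1]^N$ to minimize the convex criterion
\begin{equation}\label{eq:J}
\mathcal J(\nu)=\max\Big\{\sqrt n\,|\Delta_\nu(e)|,\ \sqrt n\,|\Delta_\nu(Y)|,\ \sup_{j>k,\ l\ge0,\ h\in\mathcal H_{jl}}\frac{|\Delta_\nu(\bar h)|}{\sigma_{jl}\epsilon_{jl}}\Big\},
\end{equation}
and draw $\widetilde X_i$ independently with means $\nu_i$. We do not claim that this rule can be computed in polynomial time.

\section{Theoretical Properties}\label{sec:theory}

The setting of Section~\ref{sec:method} is assumed throughout, and all proofs are in the Appendix. We begin with the benchmark, which is the usual behavior of a doubly robust estimator.

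\begin{proposition}\label{prop}
For every regular $g$ and every $d$, $\ \sup_\cP\sup_{|a|=1}\E|\widehat\beta_a-\beta_a|\le Cn^{-1/2}$.
\end{proposition}

For $G\sim N(0,1)$, define the Hermite coefficients of the link and their tail by
\[
c_j(u,v)=\E\{g(u+vG)H_j(G)\},\qquad
\cE_k(g)=\sup_{|u|,|v|\le2B}\ \sum_{j\ge k}(j+1)^{3/2}|c_j(u,v)|.
\]
The tail is finite for every regular link.

\begin{theorem}[Upper bounds]\label{thm:upper}
\textup{(a)} If $g$ is a polynomial of degree $r$ and $d^r\le cn$, the single imputation of Section~\ref{sec:lp} has risk at most $Cn^{-1/2}$. If $d^r=o(n)$, then along any sequence of members of $\cP$ and unit vectors $a$,
\begin{equation}\label{eq:expansion}
\widetilde\beta_a-\beta_a=-\{\partial\Psi_a(\beta_a)\}^{-1}\widehat\Psi_a(\beta_a)+o_p(n^{-1/2}).
\end{equation}
\textup{(b)} For every regular $g$ and all $n,d$, the single imputation of Section~\ref{sec:free} has risk at most
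\[
C\big\{n^{-1/2}+\cE_k(g)(d/n)^{1/2}\big\},\qquad\text{with $k$ as in Eq~\eqref{eq:k}}.
\]
\end{theorem}

Eq~\eqref{eq:expansion} is the first-order expansion of DRTL-CMC. When both working functions are correct, its influence function is the efficient one of \citet[Theorem~4]{zd}.

The working functions may also be fitted on independent data, with neither being exact. In general $\widehat\theta(h)$ has mean $\E_0(\mu^\dagger h)$, where $\mu^\dagger=\mu+(\omega/w-1)(\mu-m)$. Suppose (A4) is replaced by $|\mu^\dagger|\le1-1/B$. The same proofs, with $\mu^\dagger$ in place of $\mu$, give both risk bounds with the added product term $C\{\E_0(\mu^\dagger-\mu)^2\}^{1/2}$.

For the lower bound we also consider more general releases. A \emph{$K$-weighted file} gives each of the $n+N$ rows a data-dependent value $\nu_i\in[-1,1]$ and a weight $p_i\ge0$. The weights sum to one, are at most $K/n$ on source rows, and are at most $K/N$ on target rows. The analyst solves the weighted score equation. Imputations, bounded importance weighting and their combinations are of this form.

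\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\alpha>0$ and $K\ge1$. Suppose that $g$ is a polynomial of degree $r$ and $d^r\ge Cn$, or that $g$ is regular but not a polynomial and $d\ge n^\alpha$. For all sufficiently large $n$, the following statements hold.

\textup{(a)} Let $n^{-1/2}\le\tau\le\min\{1,(d/n)^{1/2}\}$. Every imputation has risk at least $c\tau$ on the part of $\cP$ where $\omega=w=1$, $m=0$ and $|\mu-m|\le\tau$.

\textup{(b)} If $g$ is not affine, every $K$-weighted file has risk at least $c\min\{1,(d/n)^{1/2}\}$ on $\cP$.
\end{theorem}

In part (a), drawing each value from the working model $m$ already has risk $O(\tau)$, by Lemma~\ref{lem:reduce} below. So the source sample and the exact density ratio together improve this naive rule by at most a constant factor. DRTL-CMC removes the error $\tau$ altogether.

Combining the two theorems gives our main result.

\begin{theorem}[Minimax rates]\label{thm:main}
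Let $g$ be regular and $n$ sufficiently large.

\textup{(a)} If $g$ is a polynomial of degree $r$, then
\[
\cR_g(n,d)\asymp
\begin{cases}
n^{-1/2}, & d^r\le cn,\\
\min\{1,(d/n)^{1/2}\}, & d^r\ge Cn.
\end{cases}
\]
\textup{(b)} If $g$ is not a polynomial and $d\ge n^\alpha$ for a fixed $\alpha>0$, then $\cR_g(n,d)\asymp\min\{1,(d/n)^{1/2}\}$.
\end{theorem}

The rate in part (a) is discontinuous. For linear regression, the risk passes from order $n^{-1/2}$ to order one while $d$ changes by a constant factor. For a non-polynomial link, the transition occurs before $d$ reaches any power of $n$. The last theorem locates it for the standard links.

\begin{theorem}[Thresholds]\label{thm:thresholds}
Let $L_n=(\log n)^{1/3}$ if $g$ is the logistic function, $L_n=(\log n)^{1/2}$ if $g$ is the normal distribution function, and $L_n=(\log n\log\log n)^{1/2}$ if $g=\exp$. As $n\to\infty$,
\[
\cR_g(n,d)\asymp n^{-1/2}\quad\text{if }\log d\le cL_n,
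\qquad
\sqrt n\,\cR_g(n,d)\to\infty\quad\text{if }\log d\ge CL_n.
\]
\end{theorem}

\section{Discussion}

A nonlinear link does make imputation inadequate, as \citet{zd} suggest, but for a further reason. Our lower bounds concern a binary covariate, whose conditional mean determines its whole conditional law. The obstruction lies in the observed covariates. Up to degree $r$, the link generates of order $d^r$ functions of $Z$. To remove the bias of a wrong working model along all of them, an imputation must reproduce a noise of size $n^{-1/2}$ along each. A bounded vector cannot do so once $d^r\gg n$. The augmented estimating equation escapes because it uses signed weights. A custodian who wants double robustness for all nonlinear regressions should therefore release those weights with the source rows, or fix the scores in advance.

The results have limits. The upper bounds use the nearly Gaussian design in (A1), whereas the lower bounds already hold for an exactly Gaussian one. The lower bounds concern the whole working coefficient vector, and files that place the values $\pm1$ on observed rows. They do not cover synthetic rows, values outside the support of $X$, or averaging of separately fitted estimates. We have not determined the risk inside the constant-factor windows of Theorems~\ref{thm:main} and~\ref{thm:thresholds}. Finally, standard errors that treat the imputed values as observed are not justified. In the regime of Eq~\eqref{eq:expansion}, the variance of DRTL-CMC applies.

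\appendix
\section{Proofs}

\subsection{Preliminaries}

Write $\|h\|_p$ for the $L^p$ norm in the target population. By (A1) and (A2), it is comparable to the source norm and, for functions of $Z$, to the $L^p(\gamma)$ norm. We use standard concentration inequalities \citep{blm} and four facts.
\begin{enumerate}
\item[(F1)] If $G,G'$ are jointly standard normal with correlation $\rho$, then $\E H_j(G)H_{j'}(G')=\rho^j1\{j=j'\}$.
\item[(F2)] A polynomial $u$ of degree at most $k$ satisfies $\|u\|_{L^4(\gamma)}\le3^{k/2}\|u\|_{L^2(\gamma)}$ \citep[Chapter~5]{janson}. By H\"older's inequality, $\|u\|_{L^2(\gamma)}\le3^k\|u\|_{L^1(\gamma)}$.
\item[(F3)] The even moments of one coordinate of a uniform unit vector in $\R^M$ are at most those of $N(0,1/M)$.
\item[(F4)] $|H_k(x)|\le e^{x^2/4}$ for all $k$ and $x$ \citep{indritz}.
\end{enumerate}
Define the noise
\[
\xi(h)=\widehat\theta(h)-\Pn_0(\mu h)=\Pn_0\{(m-\mu)h\}+\Pn_1\{\omega(X-m)h\}.
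\]
It has mean zero by (A4). It is thus the sum of two centered averages of variables bounded by $2B|h|$, and
\begin{equation}\label{eq:basic}
\E\xi(h)^2\le C\|h\|_2^2/n,\qquad \E\sup_{\nu\in[-1,1]^N}|\Delta_\nu(h)|\le C\|h\|_1.
\end{equation}

\begin{lemma}\label{lem:curv}
Let $Q$ be a law of $(X,U)$ with $|QX|\le1-1/(2B)$. Suppose its $U$-marginal is within Kolmogorov distance $1/(100B)$ of a law with density at most $B$ times the standard normal density. Then, with $W=(X,1,U)^\t$, we have $Q\{g'(W^\t\beta)WW^\t\}\succeq cI_3$ for $|\beta|\le B+1$.
\end{lemma}

\begin{proof}
Each value of $X$ has mass at least $1/(4B)$. Choose $L\ge1$ and $\eta>0$, depending only on $B$, so that $Q(|U|>L)\le1/(8B)$ and every interval of length $2\eta$ has mass at most $1/(16B)$. Let $(v_0,v_1)$ be a unit vector. If $|v_1|\le1/(4L)$, then $|v_0+v_1U|\ge1/2$ on $|U|\le L$. Otherwise $|v_0+v_1U|\ge\eta/(4L)$ outside an interval of length $2\eta$. Hence, for $x=\pm1$ and all $v_0,v_1$,
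\[
Q\{(v_0+v_1U)^2;\ X=x,\ |U|\le L\}\ge c(v_0^2+v_1^2).
\]
Apply this with $(v_0,v_1)=(v_c+xv_x,v_z)$, sum over $x$, and use that $g'(W^\t\beta)\ge c$ on $|U|\le L$.
\end{proof}

The functions $\Psi_a$ and $\widetilde\Psi_a$ are gradients of concave functions. We repeatedly use the following consequence. If such a gradient $\Psi$ satisfies $-\partial\Psi\succeq cI_3$ on the unit ball around $\beta'$, and $|\Psi(\beta')|<c$, then $\Psi$ has a unique root, within $|\Psi(\beta')|/c$ of $\beta'$.

\begin{lemma}\label{lem:reduce}
Every imputation satisfies
\[
\E\ell_a\le C\big[n^{-1/2}+\E\min\{|\Delta_\nu(f_{a,\beta_a})|,1\}+\E\min\{|\Delta_\nu(1)|,1\}\big].
\]
\end{lemma}

\begin{proof}
We have $\Pn_0\nu=\Delta_\nu(1)+\widehat\theta(1)$, and $\widehat\theta(1)$ has variance at most $C/n$ and mean at most $1-1/B$ in absolute value. By Markov's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality, the completed file satisfies the hypotheses of Lemma~\ref{lem:curv}, except with probability $C[n^{-1/2}+\E\min\{|\Delta_\nu(1)|,1\}]$. When it does, $\ell_a\le C\min\{|\widetilde\Psi_a(\beta_a)|,1\}$. Now use Eq~\eqref{eq:Delta} and $\E|\widehat\Psi_a(\beta_a)|\le Cn^{-1/2}$.
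\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

On $|\beta|\le B+1$, the difference $\widehat\Psi_a-\Psi_a$ and its derivatives up to order three have mean zero and variance at most $C/n$. The Sobolev embedding $H^2\subset C^0$ in dimension three gives
\begin{equation}\label{eq:sob}
\E\sup_{|\beta|\le B+1}\big\{|\widehat\Psi_a-\Psi_a|+|\partial\widehat\Psi_a-\partial\Psi_a|\big\}\le Cn^{-1/2}.
\end{equation}
Lemma~\ref{lem:curv} applies to the target law, so
$c|\widehat\beta_a-\beta_a|\le|\Psi_a(\widehat\beta_a)|\le2\sup_{|\beta|\le B}|\widehat\Psi_a-\Psi_a|$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(a)}

\emph{Norm equivalence.} Let $u=vY+p(Z)\in\cU_r$, and let $Y'$ be a conditionally independent copy of $Y$ given $Z$. By (A1) and the boundedness of $\cY$,
\[
\|u\|_1\ge\tfrac12|v|\,\E_0|Y-Y'|\ge c|v|.
\]
Hence also $\|p\|_1\le C\|u\|_1$, and (F2) gives $\|u\|_4\le C\|u\|_1$ on $\cU_r$. In this subsection, let $e$ be an orthonormal basis of $\cU_r$ in the target $L^2$ space. Its length is $D\le(d+1)^r+1$.

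\emph{Feasibility.} If $\|u\|_2=1$, the Paley--Zygmund inequality gives $\E_0\min(|u|,1)\ge2c_1$ for a constant $c_1>0$. By symmetrization and contraction, the expected supremum of $(\E_0-\Pn_0)\min(|u|,1)$ over such $u$ is at most $C(D/N)^{1/2}$. If $D/n$ is small, the bounded differences inequality therefore gives
\[
\Pn_0|u|\ge c_1\|u\|_2\quad\text{for all }u\in\cU_r,
\]
with probability at least $1-e^{-cn}$.

Each of the two centered averages in $\xi(e)$ has summands $\zeta_i$ with covariance $\Sigma\preceq CI_D$ and $\E|\zeta_i|^4\le CD^2$. For an average $\bar\zeta$ of $n$ such vectors,
\[
\E|\bar\zeta|^2\le CD/n,\qquad
\Var|\bar\zeta|^2\le n^{-3}\E|\zeta_1|^4+2n^{-2}\operatorname{tr}(\Sigma^2)\le C/n,
\]
and likewise for $N$ vectors. So, if $D/n$ is small, $|\xi(e)|\le c_1/B$ with probability $1-O(1/n)$. On both events, every $u\in\cU_r$ satisfies
\[
\widehat\theta(u)=\Pn_0(\mu u)+\xi(u)\le(1-1/B)\Pn_0|u|+(c_1/B)\|u\|_2\le\Pn_0|u|.
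\]
The right side is the support function of the compact convex set $\{\Pn_0(\nu e):\nu\in[-1,1]^N\}$. This set therefore contains $\widehat\theta(e)$, and the polytope \eqref{eq:lp} is nonempty.

\emph{Rounding.} A vertex has at most $D$ coordinates in $(-1,1)$, and only these are randomized. For fixed $u\in\cU_r$, the Cauchy--Schwarz inequality gives, on the feasibility event,
\[
\E\{\Delta_{\widetilde X}(u)^2\mid\text{data}\}\le N^{-2}\sum_{i:|\nu_i|<1}u(V_i)^2\le N^{-3/2}D^{1/2}(\Pn_0u^4)^{1/2}.
\]
Thus $\E\min\{|\Delta_{\widetilde X}(u)|,1\}\le C\|u\|_2\,n^{-1/2}(D/n)^{1/4}+C/n$.

In Eq~\eqref{eq:f}, $g_-$ has degree at most $r-1$ in $U_a$. The components of $f_{a,\beta}$ are therefore combinations of $Y,1,U_a,\dots,U_a^r$, with coefficients bounded on $|\beta|\le B+1$. Lemma~\ref{lem:reduce} gives the risk bound. If $D=o(n)$, we also get $\sup_{|\beta|\le B+1}|\widetilde\Psi_a-\widehat\Psi_a|=o_p(n^{-1/2})$, so $\widehat\Psi_a(\widetilde\beta_a)=o_p(n^{-1/2})$. A Taylor expansion, using Eq~\eqref{eq:sob} and $\widetilde\beta_a-\beta_a=O_p(n^{-1/2})$, gives Eq~\eqref{eq:expansion}. \qed

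\subsection{Proof of Theorem~\ref{thm:upper}(b)}

We drop the subscripts of $\sigma_{jl}$ and $\epsilon_{jl}$ when $h\in\mathcal H_{jl}$ is understood. No constant below depends on $k$.

\emph{Step 1: the test functions.} By (F1), $H_j(a^\t z)-H_j(a'^\t z)$ has squared $L^2(\gamma)$ norm $2\{1-(a^\t a')^j\}\le j|a-a'|^2$. So each $h\in\mathcal H_{jl}$ has $L^2(\gamma)$ norm at most $\sigma$, and
\begin{equation}\label{eq:clip}
\|h-\bar h\|_{L^1(\gamma)}\le\sigma\epsilon,\qquad\|h-\bar h\|_{L^{4/3}(\gamma)}\le\sigma\epsilon^{1/2}.
\end{equation}
Also $\log|\mathcal H_{jl}|\le4d(l+1)$. For each $\bar h$, let $\Xi(\bar h)$ be a centered source or target average of a variable bounded by $A_0|\bar h|$. Bernstein's inequality gives
\[
\Pr\{|\Xi(\bar h)|>CA_0y\sigma\epsilon\}\le2e^{-ydj(l+1)},\qquad y\ge1.
\]
A union bound over $j$, $l$ and $h$, for $y\ge8$, yields
\begin{equation}\label{eq:bern}
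\E\sup_{j,l,h}\{\Xi(\bar h)/(\sigma\epsilon)\}^2\le CA_0^2.
\end{equation}

\emph{Step 2: a good candidate.} We construct $\nu^*$ with $\E\mathcal J(\nu^*)\le C$ that lies in $[-1,1]^N$ on an event $\Omega$ of probability $1-O(n^{-1/2})$. It may depend on the unknown law. If $k=0$, take $\nu^*=\mu$. Then $\Delta_{\nu^*}=-\xi$, and Eqs~\eqref{eq:basic} and \eqref{eq:bern} suffice.

Let $k\ge1$, let $D$ be the length of $e$, and put $A=9^kD$. Then $A\le n^{1/10}$ by Eq~\eqref{eq:k}, and $\gamma(|e|^4)\le A^2$ by (F2). Set $L=n^{1/5}$ and
\[
\bar e=e\,1\{|e|\le L\}/\pi,\qquad \nu^*=\mu+\xi(e)^\t\bar e,\qquad\Omega=\{|\xi(e)|\le1/(B^2L)\}.
\]
On $\Omega$ we have $|\nu_i^*|\le1$. Since $\E|\xi(e)|^2\le CA/n$, we get $\Pr(\Omega^c)\le CAL^2/n\le Cn^{-1/2}$. For every $h$,
\[
\Delta_{\nu^*}(h)=\xi(e)^\t\Pn_0(\bar eh)-\xi(h).
\]
We bound the three parts of $\mathcal J(\nu^*)$ using the Cauchy--Schwarz inequality.

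First, $\Delta_{\nu^*}(e)=\{\Pn_0(e\bar e^\t)-I_D\}\xi(e)$. The Frobenius norm of this matrix has root mean square at most $C(An^{-1/2}+A^2L^{-2})\le CA^{-1/2}$. Hence $\sqrt n\,\E|\Delta_{\nu^*}(e)|\le C$.

Second, $v=\E_0(\bar eY)$ has $|v|\le C$ by Bessel's inequality, and
\[
\Delta_{\nu^*}(Y)=\xi(e)^\t(\Pn_0-\E_0)(\bar eY)+\xi(v^\t e-Y).
\]
Hence $\E|\Delta_{\nu^*}(Y)|\le C(A/n+n^{-1/2})\le Cn^{-1/2}$.

Third, each $h\in\mathcal H_{jl}$ is orthogonal to $e$ in $L^2(\gamma)$, because $j>k$. By (F2), H\"older's inequality and Eq~\eqref{eq:clip},
\[
|\E_0(\bar e\bar h)|\le|\gamma\{e(\bar h-h)\}|+|\gamma(e\bar h\,1\{|e|>L\})|
\le3^{k/2}\sigma\epsilon^{1/2}+\sigma A/L.
\]
As $\epsilon\ge n^{-1/2}$, this is at most $\sigma\epsilon(A^{1/4}n^{1/4}+An^{1/2}/L)$. Applying Eq~\eqref{eq:bern} to each coordinate shows that $\sup|(\Pn_0-\E_0)(\bar e\bar h)|/(\sigma\epsilon)$ has root mean square at most $CAL$. Therefore
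\[
\E\sup\frac{|\Delta_{\nu^*}(\bar h)|}{\sigma\epsilon}
\le C+C(A/n)^{1/2}\big(A^{1/4}n^{1/4}+An^{1/2}/L+AL\big)\le C.
\]
It follows that the minimizer $\nu$ of Eq~\eqref{eq:J} satisfies $\E\{\mathcal J(\nu)1_\Omega\}\le C$.

\emph{Step 3: a fixed analysis.} Let $a_l\in\mathcal N_l$ be nearest to $a$. For $j>k$, the function $H_j(U_a)$ is the $L^2$-convergent telescoping sum of one member of each $\mathcal H_{jl}$. By Step 2 and Eqs~\eqref{eq:basic} and \eqref{eq:clip},
\[
\E\big[|\Delta_\nu\{H_j(U_a)\}|1_\Omega\big]\le C\sum_{l\ge0}\sigma_{jl}\epsilon_{jl}\le Cj(d/n)^{1/2}.
\]
Let $\phi=\sum_j\phi_jH_j$ be square integrable. The part of $\phi(U_a)$ of degree at most $k$ equals $v^\t e$ with $|v|^2\le\sum_j\phi_j^2$. Independent rounding adds an error of standard deviation at most $\|\phi(U_a)\|_2N^{-1/2}$. So
\[
\E\big[|\Delta_{\widetilde X}\{\phi(U_a)\}|1_\Omega\big]\le Cn^{-1/2}\Big(\sum_j\phi_j^2\Big)^{1/2}+C(d/n)^{1/2}\sum_{j>k}j|\phi_j|.
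\]
Similarly, $\E\{|\Delta_{\widetilde X}(Y)|1_\Omega\}\le Cn^{-1/2}$.

By Eq~\eqref{eq:f}, we need only $\phi(s)=g(u+vs)$ and $\phi(s)=sg(u+vs)$ with $|u|,|v|\le2B$. Since $sH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$, both satisfy $\sum_{j>k}j|\phi_j|\le C\cE_k(g)$. Lemma~\ref{lem:reduce} gives the claim.

Finally, $\sum_j(j+1)^5c_j(u,v)^2$ is bounded, because $g(u+v\,\cdot)$ has five derivatives with bounded Gaussian $L^2$ norms. The Cauchy--Schwarz inequality then gives $\cE_k(g)\le\cE_0(g)<\infty$. \qed

\subsection{A Family of Alternatives}\label{app:family}

\emph{The base law.} Let $Z\sim\gamma$. For a small constant $\lambda>0$, let $Y\in\{y_-,y_+\}$ have conditional mean
\[
\E(Y\mid Z)=\E g(\lambda G)+\frac{\sqrt2\,\E\{Gg(\lambda G)\}}{\E|G|}\,\sgn(Z_1).
\]
This mean tends to $g(0)$ as $\lambda\to0$, so the law exists and satisfies (A1) for large $B$. The \emph{null experiment} has this law of $V$ in both populations and $\mu=0$. Its expectation is $\E_\circ$. We always take $\omega=1$ and $m=0$.

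\emph{The analyses.} Let $r,M\ge1$ satisfy $rM+1\le d$. Take $r$ disjoint blocks $Z^{(l)}\in\R^M$ among $Z_2,\dots,Z_d$. For unit vectors $b=(b_1,\dots,b_r)$ in $\R^M$, put
\[
G_l=b_l^\t Z^{(l)},\qquad U=\frac1{\sqrt2}\Big(Z_1+\frac1{\sqrt r}\sum_{l=1}^rG_l\Big),\qquad R_b=Y-g(\lambda U).
\]
Then $U=U_a$ for a unit vector $a$. By construction $\E R_b=\E(UR_b)=0$, so the null coefficient is $\beta^\circ=(0,0,\lambda)^\t$. We write $\avg_b$ for the average over independent uniform $b_1,\dots,b_r$. Define the fully odd part of the residual by
\[
\bar R_b=2^{-r}\sum_{\eta\in\{-1,1\}^r}\eta_1\cdots\eta_r\,R_{(\eta_1b_1,\dots,\eta_rb_r)}.
\]
It depends only on $(Z_1,G_1,\dots,G_r)$, it is odd in each $G_l$, and $\E\bar R_b^2\le\E g(\lambda G)^2$.

\emph{The perturbations.} Let $k$ now denote an odd positive integer. Let $\chi_b=\chi(Z_1,G_1,\dots,G_r)$ satisfy $|\chi|\le1$. Assume that $\chi$ is odd in each $G_l$, and that its Hermite expansion contains only degrees at least $k$ in each $G_l$. Assume also that $\kappa:=\E(\chi_bR_b)\ge0$. This number does not depend on $b$.

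For small $t>0$, let $\E_{b,\pm}$ refer to the null experiment modified by $\mu=\pm t\chi_b$. These experiments belong to $\cP$. Indeed, $\omega=w$, and for every unit vector $a$ we have $|\Psi_a(0)|\le C(\lambda+t)$. Lemma~\ref{lem:curv}, used with $B=2$, then gives a root of norm at most one when $\lambda$ and $t$ are small.

At $\beta^\circ$ we have $f_{a,\beta^\circ}=(R_b,0,0)^\t$. The null Jacobian is block diagonal, with first entry $-I$, where $I=\E g'(\lambda G)$. Hence, under $\E_{b,\pm}$, the function $\Psi_a$ is $O(t^2)$ at $\beta^\pm:=\beta^\circ\pm(t\kappa/I,0,0)^\t$, and
\begin{equation}\label{eq:shift}
\beta_a=\beta^\pm+O(t^2).
\end{equation}
The constants here and in the next two lemmas do not depend on $r,k,M$ or $\chi$.

For a $K$-weighted file, write $Qh=\sum_ip_ih(V_i)$ and $T_b=\sum_ip_i\nu_iR_b(V_i)$. For an imputation, $Q=\Pn_0$. Define the \emph{response}
\[
\mathcal T=\avg_b(\E_{b,+}T_b-\E_{b,-}T_b).
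\]
The next lemma shows that an accurate file has a large response. The one after it shows that an imputation has a small one.

\begin{lemma}\label{lem:need}
If a $K$-weighted file has risk at most $\bar\cR$ on these experiments, then
\[
\mathcal T\ge ct\kappa-C(\bar\cR+t^2+n^{-1}).
\]
\end{lemma}

\begin{proof}
On a fixed bounded set of $\beta$, the score and its first two derivatives are bounded by $\Lambda=Ce^{C|U|}$. By Taylor's theorem, the first component of the file's estimating function at $\beta^\pm$ is
\[
T_b\mp(t\kappa/I)\,Qg'(\lambda U)+O(t^2)Q\Lambda.
\]
If $\ell_a<1$, the estimating function has a root within $\ell_a+Ct^2$ of $\beta^\pm$, by Eq~\eqref{eq:shift}. If $\ell_a=1$, it is bounded by $Q\Lambda$ at $\beta^\pm$. In either case,
\[
|T_b\mp(t\kappa/I)\,Qg'(\lambda U)|\le C(\ell_a+t^2)Q\Lambda.
\]
Now $Q\Lambda\le K(\Pn_0+\Pn_1)\Lambda$, and each sample average $\Pn$ satisfies
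\[
\ell_a\Pn\Lambda\le(\E\Lambda+1)\ell_a+(\Pn\Lambda-\E\Lambda)^2.
\]
Thus $\E(\ell_aQ\Lambda)\le C(\bar\cR+n^{-1})$. For a large constant $L$, Markov's inequality gives $Q(|U|>L)\le1/2$ with probability at least $1/2$. Hence $\E Qg'(\lambda U)\ge c$. Take expectations and subtract.
\end{proof}

\begin{lemma}\label{lem:response}
Suppose $nt^2\le M/4$. Suppose also that $rk\ge2$, or that $r=k=1$ and $g$ is affine. Then every imputation satisfies
\[
|\mathcal T|\le Ct\sqrt n\,(4k/M)^{r(k+1)/4}.
\]
\end{lemma}

\begin{proof}
Put $s=nt^2$, and first let $rk\ge2$. The likelihood ratios with respect to the null experiment are $L_b^\pm=\prod_{i\le n}\{1\pm tX_i\chi_b(Z_i)\}$. They involve the source sample only. The difference $D_b=L_b^+-L_b^-$ changes sign with each $b_l$, so $\avg_bD_bR_b=\avg_bD_b\bar R_b$. Since $|\nu_i|\le1$,
\[
|\mathcal T|=\big|\E_\circ\Pn_0\{\nu\avg_bD_b\bar R_b\}\big|\le\E_\circ\big|\avg_bD_b\bar R_b(V)\big|,
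\]
where $V$ is independent of the source sample.

For two choices $b,b'$, put $\rho_l=b_l^\t b_l'$ and $q=\E(\chi_b\chi_{b'})$. By (F1),
\[
|q|\le\prod_l|\rho_l|^k\le\sum_l\rho_l^2,\qquad|\E(\bar R_b\bar R_{b'})|\le C\prod_l|\rho_l|.
\]
The second inequality for $q$ uses $rk\ge2$. Moreover,
\[
|\E_\circ D_bD_{b'}|=2|(1+t^2q)^n-(1-t^2q)^n|\le4s|q|e^{s|q|}.
\]
The $\rho_l$ are independent under $\avg_{b,b'}$. As $k+1$ is even and $s\le M/4$, (F3) gives
\begin{equation}\label{eq:sphere}
\E\big(\rho_1^{k+1}e^{s\rho_1^2}\big)\le k!!\,M^{-(k+1)/2}(1-2s/M)^{-(k+2)/2}\le(4k/M)^{(k+1)/2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:second}
\E_\circ\{\avg_bD_b\bar R_b(V)\}^2=\avg_{b,b'}\E_\circ(D_bD_{b'})\,\E(\bar R_b\bar R_{b'})\le Cs(4k/M)^{r(k+1)/2}.
\end{equation}
This proves the first case.

Now let $r=k=1$ and let $g$ be affine. The experiments $(b,-)$ and $(-b,+)$ coincide, so
\[
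\mathcal T=\avg_b\E_{b,+}(T_b-T_{-b})=-\sqrt2\,\lambda g'(0)\avg_b\E_{b,+}(b^\t\zeta),
\]
where $\zeta=\E\{\Pn_0(\nu Z^{(1)})\mid\text{source sample}\}$. The law of the target sample does not depend on $b$, so $\zeta$ is a function of the source sample alone. For every unit vector $v$ we have $v^\t\zeta\le\E|v^\t Z^{(1)}|\le1$, and hence $|\zeta|\le1$.

The joint law of $b$ and the source sample has Kullback--Leibler divergence at most $s$ from the product of the uniform law and the null law. Under the product law, $\E\exp(y\,b^\t\zeta)\le\exp\{y^2/(2M)\}$ by (F3). The Donsker--Varadhan inequality gives $|\avg_b\E_{b,+}(b^\t\zeta)|\le(2s/M)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $r$ be the degree of $g$ if $g$ is a polynomial. Otherwise fix an integer $r\ge3$ with $r\alpha>1$. Take $k=1$, $M=\lfloor(d-1)/r\rfloor$ and $\chi_b=\sgn(\bar R_b)$. Then $\kappa=\E|\bar R_b|$.

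The mixed derivative of $\bar R_b$ in $G_1,\dots,G_r$, at $G_1=\dots=G_r=0$, equals
\[
-\{\lambda/\sqrt{2r}\}^r\,g^{(r)}(\lambda Z_1/\sqrt2).
\]
This is not identically zero, so $\kappa$ is a positive constant. The hypothesis on $d$ makes $\sqrt n\,(4/M)^{r/2}$ smaller than any prescribed constant, provided $C$ and $n$ are large.

\emph{Part (a).} Take $t=c_0\tau$ with $c_0$ small. Then $nt^2\le c_0^2d\le M/4$. Lemmas~\ref{lem:need} and~\ref{lem:response} give
\[
ct\kappa\le C\big\{\bar\cR+t^2+n^{-1}+t\sqrt n\,(4/M)^{r/2}\big\}.
\]
The last three terms are absorbed by the left side, since $n^{-1}\le\tau n^{-1/2}$. Hence $\bar\cR\ge c\tau$.

\emph{Part (b).} A polynomial with $g'>0$ has odd degree, so $r\ge3$ in all cases. Take $t=c_0\min\{1,(d/n)^{1/2}\}$ and $s=nt^2$.

We add a second family of experiments, $\E'_{b,\pm}$. They have $\mu=m=0$ and the base law in the target, while the source density of $V$ is multiplied by $1\pm t\chi_b$. They belong to $\cP$, and their coefficient is $\beta^\circ$. The second component of the file's estimating function at $\beta^\circ$ is $T_b'=QR_b$. As in Lemma~\ref{lem:need}, $|T'_b|\le C\ell_aQ\Lambda$. So $\mathcal T':=\avg_b(\E'_{b,+}T_b'-\E'_{b,-}T_b')$ satisfies
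\begin{equation}\label{eq:Tprime}
|\mathcal T'|\le C(\bar\cR+n^{-1}).
\end{equation}
Let $D'_b$ be $D_b$ with every $X_i$ replaced by one. It is the difference of the likelihood ratios in the second family. Because $\E\chi_b=0$, it has the same null covariances as $D_b$. We have
\[
\mathcal T-\mathcal T'=\E_\circ\sum_{i}p_i\avg_b(\nu_iD_b-D_b')\bar R_b(V_i).
\]
By Eq~\eqref{eq:second} and $p_i\le K/N$, the target rows contribute at most $Ct\sqrt n\,(4/M)^{r/2}$.

For a source row $i$, let $L^\pm_{b,-i}$ and $D_{b,-i}$ omit that row, and put $F_b=L^+_{b,-i}+L^-_{b,-i}-2$. Since $\chi_b\bar R_b=|\bar R_b|$,
\[
D_b\bar R_b(V_i)=2tX_i|\bar R_b(V_i)|+D_{b,-i}\bar R_b(V_i)+tX_iF_b|\bar R_b(V_i)|.
\]
The average over $b$ of the second term is controlled by Eq~\eqref{eq:second}. For the third term,
\[
0\le\E_\circ F_bF_{b'}=2(1+t^2q)^{n-1}+2(1-t^2q)^{n-1}-4\le2s^2q^2e^{s|q|}.
\]
By Eq~\eqref{eq:sphere}, its average over $b$ has root mean square at most $Cts(4/M)^{r/2}$. This is at most $CtM^{-1/2}$, because $s\le M/4$ and $r\ge3$. The same decomposition holds for $D'_b$, with $X_i$ replaced by one.

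The leading terms of the source rows add up to
\[
2t\sum_{i\le n}p_i(\nu_iX_i-1)\avg_b|\bar R_b(V_i)|\le0,
\]
because the weights are nonnegative and $|\nu_i|\le1$. Using $p_i\le K/n$ for the remainders, we obtain
\[
\mathcal T-\mathcal T'\le Ct\big\{\sqrt n\,(4/M)^{r/2}+M^{-1/2}\big\}.
\]
Together with Lemma~\ref{lem:need} and Eq~\eqref{eq:Tprime}, this gives $\bar\cR\ge ct$, as in part (a). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:upper}(b) and $\ell_a\le1$ give $\cR_g\le C\min\{1,(d/n)^{1/2}\}$ for every regular link. Theorem~\ref{thm:lower}(a) matches this bound in the stated ranges. Theorem~\ref{thm:upper}(a) gives the remaining upper bound.

It remains to show $\cR_g\ge cn^{-1/2}$, which holds for every regular $g$ and $d\ge2$. In Appendix~\ref{app:family}, take $r=M=1$, $\chi_b=\sgn(\bar R_b)$ and $t=n^{-1/2}/4$. The two experiments $(b,\pm)$ are within total variation distance $1/2$, by Pinsker's inequality. Their coefficients differ by at least $ct$, by Eq~\eqref{eq:shift}. Le Cam's two-point bound completes the proof. \qed

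\subsection{Proof of Theorem~\ref{thm:thresholds}}

Let $\psi(j)$ equal $\sqrt j$, $j$ and $j\log j$ for the logit, probit and log links, respectively. We first show that, for $j\ge3$,
\begin{equation}\label{eq:decay}
\cE_j(g)\le Ce^{-c\psi(j)},\qquad\text{and}\qquad
\E\big|c_j(\lambda G/\sqrt2,\lambda/2)\big|\ge e^{-C\psi(j)}\ \text{ if $j$ is odd}.
\end{equation}
Gaussian integration by parts gives $c_j(u,v)=v^j\E g^{(j)}(u+vG)/\sqrt{j!}$. For $g=\exp$ this equals $e^{u+v^2/2}v^j/\sqrt{j!}$, and Eq~\eqref{eq:decay} follows.

In the other two cases, $g'$ is a density with characteristic function $\phi(y)=\pi y/\sinh(\pi y)$ or $\phi(y)=e^{-y^2/2}$. Here and in the next display $\pi$ is the usual constant. Put $P_j(x)=|x|^je^{-x^2/2}/\sqrt{j!}\le1$. Fourier inversion gives
\[
|c_j(u,v)|\le\frac1{2\pi}\int\frac{\phi(y)}{|y|}P_j(vy)\,dy,
\]
with equality when $u=0$ and $j$ is odd.

On $|vy|\le\sqrt j/4$ we have $P_j(vy)\le4|vy|2^{-j}$. On the complement, $|y|\ge\sqrt j/(8B)$. Thus $|c_j(u,v)|\le Ce^{-c\psi(j)}$, which gives the first bound in Eq~\eqref{eq:decay}.

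On $\sqrt j\le|x|\le\sqrt j+1$ we have $P_j(x)\ge cj^{-1/4}$. Hence $|c_j(0,\lambda/2)|\ge e^{-C\psi(j)}$ for odd $j$. The map $u\mapsto c_j(u,v)$ is $1$-Lipschitz, so $\E|c_j(\lambda G/\sqrt2,\lambda/2)|\ge c\,c_j(0,\lambda/2)^2$. This gives the second bound.

The sequence $L_n$ has the following property. If $j\asymp\log n/L_n$, then $\psi(j)\asymp L_n$.

\emph{Below the threshold.} If $\log d\le L_n$, the degree in Eq~\eqref{eq:k} is at least $\log n/(11L_n)$ for large $n$. So $\cE_k(g)\le Ce^{-c_2L_n}$ for some $c_2\in(0,1)$. When $\log d\le c_2L_n$, Theorem~\ref{thm:upper}(b) gives $\cR_g\le Cn^{-1/2}$. The matching lower bound was proved above.

\emph{Above the threshold.} Let $M=\lceil e^{C_2L_n}\rceil$ for a large constant $C_2$, and suppose $d\ge M+1$. Let $r=1$, and let $k$ be the smallest odd integer with $k\ge8\log n/\log M$. In Appendix~\ref{app:family}, take
\[
\chi(Z_1,G_1)=-\sgn\{c_k(\lambda Z_1/\sqrt2,\lambda/2)\}\,H_k(\sqrt2G_1)\,e^{-G_1^2/2}.
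\]
Then $|\chi|\le1$ by (F4), and $\chi$ is odd in $G_1$. A change of variables gives
\[
\E\big\{F(G)H_k(\sqrt2G)e^{-G^2/2}\big\}=2^{-1/2}\,\E\{F(G/\sqrt2)H_k(G)\}.
\]
Taking $F$ to be a polynomial shows that $\chi$ contains no degree below $k$ in $G_1$. Taking $F$ to be the link and using Eq~\eqref{eq:decay} shows that
\[
\kappa=2^{-1/2}\,\E|c_k(\lambda G/\sqrt2,\lambda/2)|\ge e^{-CL_n},
\]
with $C$ independent of $C_2\ge1$. For $C_2$ large, $\kappa\ge M^{-1/4}$.

For large $n$ we have $k\ge3$ and $4k\le\sqrt M$, so $(4k/M)^{(k+1)/4}\le M^{-k/8}\le n^{-1}$. With $t=\frac12(M/n)^{1/2}$, Lemmas~\ref{lem:need} and~\ref{lem:response} give
\[
cM^{1/4}n^{-1/2}\le C(\bar\cR+M/n).
\]
Since $M=n^{o(1)}$, we conclude that $\sqrt n\,\cR_g(n,d)\ge cM^{1/4}\to\infty$. \qed

\end{document}
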